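\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,listings,times,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newcommand{\var}[1]{\texttt{#1}}
\newcommand{\alloc}{\texttt{allocate}}
\newcommand{\myfree}{\texttt{free}}
\newcommand{\get}{\texttt{get}}
\newcommand{\myput}{\texttt{put}}

\title{Constant-Time Concurrent Fixed-Size Allocation and Free\\
       from Reads and Writes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blelloch and Wei showed that $p$ asynchronous processes can allocate and free
fixed-size memory blocks in constant time using compare-and-swap (CAS). We ask
whether the CAS is needed, and show that it is not. For a pool of $m$ blocks of
at least two words each, we give a deterministic, linearizable allocator that
uses only atomic pointer-width \emph{reads and writes}. It takes $O(1)$
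worst-case time per operation, provided that at most $m-\Theta(p^3)$ blocks are
live at a time. It uses $O(p^3)$ words of metadata and never accesses a live
block. The additive overhead is a factor of $p$ larger than Blelloch and Wei's,
but is still independent of $m$.
\end{abstract}

\section{Introduction}

A concurrent data structure that allocates memory inherits the running time of
its allocator, and also the synchronization instructions that the allocator
uses. In the fixed-size version of the problem, $p$ processes share a pool of
$m$ equal blocks. A block is \emph{live} from the time an \alloc{} returns it
until a \myfree{} is invoked on it. Any process may free any live block, and no
block may be handed out again before it has been freed. Processes can be delayed
for any length of time, or crash.

Blelloch and Wei~\cite{bw} support both operations in $O(1)$ worst-case time with
$\Theta(p^2)$ additive space overhead, using read, write and CAS. Some
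instruction like CAS appears to be unavoidable, since processes that reach for
the same block must decide who gets it. Indeed, an allocator that hands out its
last block and then reports failure implements test-and-set, which has no
deterministic wait-free implementation from reads and writes~\cite{herlihy}.
However, an allocator with additive overhead never has to hand out its last
block. We show that this freedom is enough to remove CAS while keeping constant
time.

\begin{result}[Allocate/Free from Reads and Writes]\label{res:alloc}
For $p$ processes and a pool of $m$ blocks of $k\ge 2$ words, there is a
deterministic, linearizable implementation of \alloc{} and \myfree{} with
\begin{enumerate}
\item plain memory addresses as references,
\item $O(1)$ worst-case time per operation,
\item up to $m-\Theta(p^3)$ blocks live at a time,\label{it:live}
\item $O(p^3)$ words of metadata,
\item no shared-memory instructions other than pointer-width read and write,
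\item no access to a live block, and no two processes ever about to write the
      same word.\label{it:clean}
\end{enumerate}
\end{result}

As in~\cite{bw}, Property~\ref{it:live} is a condition on the user: the
guarantees hold in executions that respect this limit. Also as in~\cite{bw}, the
bounds include local instructions and local memory, and we use neither unbounded
counters nor spare bits in pointers. Property~\ref{it:clean} does not hold for
the algorithm of~\cite{bw}, which may read a block that the user holds and in
which all processes can contend on one word. On the other hand, our overhead is
cubic where theirs is quadratic, and we do not claim that it is optimal.

To our knowledge, no earlier allocator from reads and writes has constant time
and an overhead independent of $m$. Getting both at once is the difficulty. If
each process simply keeps a private list, then operations take constant time, but
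one stalled process can withhold a constant fraction of memory. In
Result~\ref{res:alloc}, even if $p-1$ processes crash at arbitrary points, the
survivor can still allocate all but $O(p^3)$ of the blocks that are not live, each
in constant time.

We keep the outer structure of~\cite{bw}. Operations are served from private
pools, which exchange \emph{batches} of $\Theta(p)$ blocks with a shared pool in
the background. Our contribution is the shared pool. Processes cannot agree on
who gets the item at the front of a queue. They cannot wait for each other, and
discarding contested items would leak memory without bound. We therefore make the
items divisible. Each item is a \emph{crate} of $\Theta(p)$ batches, and the
processes that meet at a crate split it among themselves. A process leaves
knowing its whole share except for one batch, and that batch stays in doubt only
while another process remains at the crate. A share can be empty, so a process
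may fail at many crates in a row. In that case the others have collected so much
memory that small donations from them make up its loss.

Section~\ref{sec:model} gives the model and Section~\ref{sec:related} discusses
earlier work. We prove Result~\ref{res:alloc} in Section~\ref{sec:alloc} and
conclude in Section~\ref{sec:conclusion}.

\section{Model}\label{sec:model}

We use the standard asynchronous shared memory model~\cite{aw}, with processes
numbered $1,\dots,p$ and $p\ge2$. The only base objects are atomic read/write
registers of one word. A word can hold the address of any word of the pool or the
metadata, so it has $\Omega(\log(m+p))$ bits. The \emph{time} of an operation is
the number of local and shared instructions that its process executes.
\emph{Space} counts local and shared words. A bound on time that holds in all
executions implies wait-freedom.

The allocator is \emph{linearizable}~\cite{hw} if its operations can be ordered by
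points in their execution intervals so that, for each block, allocations and
frees alternate, starting with an allocation. The data structure is initialized
sequentially before the execution, in $O(m+p^3)$ time.

We use one known construction. Chen and Wei~\cite{cw} implement a wait-free atomic
single-writer register of $L$ words with $p$ readers from $O(pL)$ single-writer
one-word registers, with $O(L)$ steps per read or write. Our algorithm has
$O(p^2)$ single-writer registers of $O(1)$ words. We treat them as atomic, which
costs a constant factor in time and $O(p^3)$ words in total.

\section{Related Work}\label{sec:related}

\subsection{Concurrent Memory Allocation}

Private heaps backed by a shared heap are used in lock-based allocators such as
Hoard~\cite{hoard} and in lock-free allocators such as
Michael's~\cite{michael-alloc}. Aghazadeh and Woelfel's tagging
objects~\cite{tag} yield constant-time allocation, but with $\Omega(mp^3)$ space,
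as observed in~\cite{bw}. Blelloch and Wei make the overhead additive by using a
wait-free stack of batches as the shared pool. More recent candidates for a shared
pool include Naderibeni and Ruppert's polylogarithmic-time queue~\cite{nr}, which
uses CAS, and Ellen and Sela's lock-free bag~\cite{es}, which uses test-and-set.
No exact stack, queue or bag can serve our purpose, since each solves two-process
consensus.

\subsection{Exclusive Selection from Registers}

Long-lived renaming~\cite{bp,ma} lets processes acquire and release names using
reads and writes. There a process holds one name at a time and releases it itself.
In memory allocation a process can hold almost every block, and other processes
can free them.

Two closer problems let a process take many items but never return them. In the
at-most-once problem~\cite{kkns}, processes perform as many of $m$ jobs as
possible without repeating one. Kentros and Kiayias~\cite{kk} perform all but
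$O(p^2\log m\log p)$ jobs with total work $O(m+p^{3+\epsilon}\log m)$. Chlebus and
Kowalski~\cite{ck} assign names from an infinite sequence in a wait-free manner,
using infinitely many registers and leaving at most $p(p-1)$ names unused. These
losses can be smaller than ours, but neither result recycles items or gives a
constant worst-case time per item. Work stealing from reads and writes has also
been studied under a different relaxation, in which a task may be taken more than
once~\cite{cp}. An allocator cannot allow this.

\subsection{Techniques}

Besides the deamortized private pools of~\cite{bw}, we borrow several familiar
ideas. A crate has a doorway, as in Lamport's fast mutual
exclusion~\cite{lamport}, and its visitors defer to each other by identifier, as
in~\cite{bl}. A visitor advances one item at a time while checking for rivals,
much like a worker in Cilk's THE protocol~\cite{cilk}, although we have no lock to
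fall back on. As in safe agreement~\cite{bg}, an outcome can be delayed by a
stalled process, which blocks only one instance at a time. We protect records and
recycle tags with announcements in the style of hazard
pointers~\cite{michael-hp,tag}. Acquiring items on behalf of other processes is a
form of helping that is also used in~\cite{ck}.

\section{Wait-free Allocation from Reads and Writes}\label{sec:alloc}

Let $\ell=4p$. A \emph{batch} is a list of exactly $\ell$ blocks, linked through
their first words. Each process has a local stack \var{batches} of pointers to
batches. Section~\ref{sec:shared} describes the shared pool, and
Sections~\ref{sec:divide}--\ref{sec:bounded} prove its properties.
Section~\ref{sec:private} adds the private pools.

\subsection{Shared Pool}\label{sec:shared}

The shared pool has two operations, which move batches between the pool and the
caller's stack.

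\begin{result}[Shared Pool]\label{res:pool}
Suppose that there are $m\ge4\ell$ blocks in all, and that a caller's stack is
nonempty whenever the pool pops it. Using pointer-width reads and writes, we can
support \myput{} and \get{} so that
\begin{enumerate}
\item each takes $O(p^2)$ worst-case time,\label{p:time}
\item a \myput{} moves $\ell$ batches into the pool, and a \get{} moves fewer than
      $p$ batches in and at most $8\ell$ out,\label{p:move}
\item a \get{} that starts when the pool holds at least $80p^2$ batches moves at
      least $\ell$ out by the time it returns,\label{p:gain}
\item a batch is moved out only if it is currently in the pool, and only blocks in
      the pool are accessed,\label{p:safe}
\item the metadata takes $O(p^3)$ words, each with a single writer.\label{p:space}
\end{enumerate}
\end{result}

The pseudocode is in Figures~\ref{fig:pool} and~\ref{fig:visit}. It uses unbounded
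indices, which we remove in Section~\ref{sec:bounded}. To \emph{keep} a batch
means to move it out of the pool by pushing it on \var{batches}.

A \emph{crate} consists of $\ell$ batches numbered $1,\dots,\ell$. Each process
$a$ has a queue of crates to which only $a$ appends. The crates of this queue are
named $(a,0),(a,1),\dots$. Batch 1 of a crate is its \emph{directory}. For
$y\ge2$, the second word of the directory's $y$th block points to batch $y$. The
second word of its first block points to the directory of the next crate. So that
this pointer can be filled in advance, $a$ reserves a batch \var{blank} to be its
next directory. Blank batches count as part of the shared pool.

Crate $(a,n)$ is \emph{published} once $\var{Tail}[a]>n$. The register
$\var{Head}[i][a]$ holds an index into queue $a$ and a pointer to the directory
with that index. Initially it holds index 0 and the queue's first directory, which
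is the blank if the queue is empty. Crate $(a,n)$ is \emph{closed} once some
$\var{Head}[i][a]$ has an index larger than $n$. It is \emph{open} if it is
published and not closed.

A \get{} first donates one batch to every other process whose mailboxes appear to
be low. It then goes through the queues and \emph{visits} their front crates.
Finally it empties its own mailboxes.

\begin{figure}[t]
\begin{lstlisting}
// The first index of each shared array is its only writer.
shared Tail[p], Head[p][p];
shared Box[p][p][0..4@$\ell$@-1], Sent[p][p], Taken[p][p]; // counters start at 0
thread_local batches, blank, sure;

void put() {
  pop B[1..@$\ell$@] from batches;
  write B[1..@$\ell$@] into the second words of the blocks of blank;
  Tail[i] = Tail[i] + 1;
  blank = B[1]; }

void get() {
  donate();
  a = 1; visits = 0; sure = 0;
  while (a <= p && visits < 4@$\ell$@ && sure < @$\ell$@) {   @\label{ln:loop}@
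    T = Tail[a];
    (n, d) = head(a);
    if (n >= T) a++;
    else { visit(a, n, d); visits++; } }
  read_mail(); }

head(a) { read Head[1..p][a] and return an entry of largest index; }

void donate() {
  for each j != i
    if (sum over t != j of ((Sent[t][j] - Taken[j][t]) mod 4@$\ell$@) < @$\ell$@) {
      Box[i][j][Sent[i][j]] = batches.pop();
      Sent[i][j] = (Sent[i][j] + 1) mod 4@$\ell$@; } }

void read_mail() {
  for each t != i: s[t] = Sent[t][i];   @\label{ln:sent}@
  for each t != i {
    keep Box[t][i][z] for z cyclically in [Taken[i][t], s[t]);
    Taken[i][t] = s[t]; } }
\end{lstlisting}
\caption{The shared pool, code for process $i$}\label{fig:pool}
\end{figure}

\subsection{Dividing a Crate}\label{sec:divide}

Each visitor of a crate publishes a \emph{mark} between 0 and $\ell$. It starts
from the largest mark of a smaller process, and raises its mark by one at a time
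until it reaches $\ell$ or sees a larger process. Batch $y$ goes to the
\emph{smallest} process whose mark ever reaches $y$. Thus larger processes can stop
smaller ones, but cannot take away what they have marked.

We will see that a visitor is sure to get every batch it marks except the first.
For the first it creates a local record called a \emph{ticket}, which it settles
once the other visitors have left. To do so it needs their last marks. Process $i$
has two \emph{slots} $(t,0)$ and $(t,1)$ for each $t\ne i$. It writes the name of
a crate in $\var{Want}[i][t][b]$, and $t$ answers in $\var{Final}[t][i][b]$ when it
leaves that crate. A ticket \emph{occupies} one slot for each process that it has
yet to check, and stores how many slots it occupies.

\begin{figure}[t]
\begin{lstlisting}[firstnumber=35]
shared Cur[p];           // (name, mark) or idle
shared Want[p][p][2];    // name
shared Final[p][p][2];   // (name, mark); no register starts with a name

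void visit(a, n, d) {
  c = (a, n);
  Cur[i] = (c, @$\bot$@);   @\label{ln:knock}@
  for each t != i {
    choose b[t] so that no ticket occupies slot (t, b[t]);
    Want[i][t][b[t]] = c; }   @\label{ln:want}@
  if (head(a).index > n) { Cur[i] = idle; return; }   @\label{ln:door}@
  Cur[i] = (c, 0);   @\label{ln:enter}@
  copy the second words of the blocks of d into B[1..@$\ell$@];   @\label{ln:copy}@
  next = B[1]; B[1] = d;
  x = M = max(0, look(1), ..., look(i-1));   @\label{ln:max}@
  while (x < @$\ell$@ && look(t) == @$\bot$@ for all t > i) {   @\label{ln:check}@
    x++; Cur[i] = (c, x); }
  Head[i][a] = (n+1, next);   @\label{ln:close}@
  for each t != i and z in {0,1}   @\label{ln:final}@
    if (Want[t][i][z] == c) Final[i][t][z] = Cur[i];
  Cur[i] = idle;   @\label{ln:leave}@
  for y = M+2 to x { keep B[y]; sure++; }   @\label{ln:sure}@
  if (x > M)
    create a ticket {name: c, y: M+1, batch: B[M+1], lost: false}
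      that occupies slot (t, b[t]) for each t != i;
  settle(); }

look(t) {   // c and b are those of the current visit
  r = Cur[t];
  if (r.name != c) r = Final[t][i][b[t]];
  return (r.name == c) ? r.mark : @$\bot$@; }

void settle() {
  for each t != i {
    u = Cur[t].name;
    for each ticket q that occupies a slot (t, z) and has q.name != u {
      f = Final[t][i][z];
      if (t < i && f.name == q.name && f.mark >= q.y) q.lost = true;
      q vacates slot (t, z);
      if (q occupies no slot) { if (!q.lost) keep q.batch; delete q; } } } }
\end{lstlisting}
\caption{Visiting a crate, code for process $i$. We take $\bot<0$.}
\label{fig:visit}
\end{figure}

A visit is \emph{admitted} if it gets past Line~\ref{ln:door}. That line reads the
visitor's own \var{Head} entry, so Line~\ref{ln:close} only increases the entry and
a closed crate stays closed. The following three facts are immediate from the
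code.
\begin{itemize}
\item[(D1)] An admitted visit executes Lines~\ref{ln:knock}--\ref{ln:want} before
its crate is closed, and everything from Line~\ref{ln:final} on after it is
closed.
\item[(D2)] A call to $\var{head}(a)$ that starts after $(a,n)$ is closed returns
an index larger than $n$. Hence, after an admitted visit, a process never visits
the same crate again.
\item[(D3)] A crate is first closed by one of its own admitted visitors, because
later crates of its queue are not visited until it is closed.
\end{itemize}

By (D2), the tickets of a process have distinct names. Since \var{settle} reads
$\var{Cur}[t]$ once, it leaves at most one of the two slots for $t$ occupied. So
the next visit finds a vacant slot, a process never has more than $p$ tickets, and
\var{settle} takes $O(p)$ time.

Fix an execution and a crate $c$. At any time, let $e_t$ be the latest mark that
$t$ has written to $\var{Cur}[t]$ for $c$, or $\bot$ if there is none. This value
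never decreases, and it is $\bot$ until $t$ executes Line~\ref{ln:enter} for $c$.
Let $E_t$ be its largest value in the execution.

\begin{lemma}\label{lem:look}
Let $i$ be admitted to $c$, and let $t\neq i$.
\begin{enumerate}
\item[(a)] Each $\var{look}(t)$ in this visit returns the value of $e_t$ at some
instant during the call.
\item[(b)] When $i$'s ticket for $c$ vacates its slot for $t$, one of two cases
holds. Either $t$ is never admitted to $c$ and the record $f$ does not have name
$c$, or $t$ has executed Line~\ref{ln:leave} for $c$ and $f=(c,E_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(t,b)$ be the slot chosen for this visit. The register $\var{Want}[i][t][b]$
holds $c$ from Line~\ref{ln:want} through all the reads in question. Any record
named $c$ in $\var{Final}[t][i][b]$ equals $(c,E_t)$, since $t$ writes it after its
last mark.

Suppose that $t$ has executed Line~\ref{ln:leave} for $c$. By (D1), its loop on
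Line~\ref{ln:final} started after $i$ executed Line~\ref{ln:want}, so it wrote
$(c,E_t)$ to $\var{Final}[t][i][b]$. Its later visits are to other crates, so they
do not overwrite this record while $\var{Want}[i][t][b]=c$.

For (a), if $\var{Cur}[t]$ has name $c$ when it is read, then its mark is $e_t$.
Otherwise, at that read either $t$ has executed Line~\ref{ln:leave} for $c$, or
$e_t=\bot$. In the first case the call returns $E_t=e_t$. In the second it returns
either $\bot$, which is correct at the first read, or $E_t$, which is correct at
the second.

For (b), $c$ is already closed when \var{settle} reads $\var{Cur}[t]$. If $t$ is
ever admitted, then by (D1) it has already executed Line~\ref{ln:knock} of that
visit. Since $\var{Cur}[t]$ no longer has name $c$, it has also executed
Line~\ref{ln:leave}, and so $f=(c,E_t)$. If $t$ is never admitted, it writes no
\var{Final} record named $c$.
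\end{proof}

The next lemma is the reason that only one batch is in doubt. All the smaller
processes together can get at most one step past what $i$ has seen.

\begin{lemma}\label{lem:one}
If $i$ computes $M$ on Line~\ref{ln:max} for $c$, then $E_t\le M+1$ for all $t<i$.
\end{lemma}

\begin{proof}
Suppose that $t<i$ writes a mark $y\ge2$. In the preceding test on
Line~\ref{ln:check}, its call $\var{look}(i)$ returned $\bot$. By
Lemma~\ref{lem:look}(a), that call started before $i$ executed
Line~\ref{ln:enter}. When the call started, some $t'\le t$ already had
$e_{t'}\ge y-1$, because $y-1$ is either $t$'s previous mark or a mark that $t$
read on Line~\ref{ln:max}. Therefore $i$'s call $\var{look}(t')$ returns at least
$y-1$, and $M\ge y-1$.
\end{proof}

The \emph{owner} of batch $y$ of $c$ is the smallest $t$ with $E_t\ge y$, if there
is one. A crate is \emph{finished} at a given time if it is closed and no process
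is visiting it. At any time, at most $p$ closed crates are unfinished.

\begin{lemma}\label{lem:divide}
\leavevmode
\begin{enumerate}
\item[(a)] Each batch of $c$ is kept at most once, only by its owner, and only
after $c$ is closed.
\item[(b)] The directory of $c$ is kept only after every process that is ever
admitted to $c$ has executed Line~\ref{ln:leave}.
\item[(c)] If $c$ is finished, then each of its batches has been kept or is held in
a ticket, and at least $\ell-p$ of them have been kept on Line~\ref{ln:sure}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $i$ keeps batch $y$ on Line~\ref{ln:sure}, then $E_i\ge y\ge M+2$, so $i$ is
the owner by Lemma~\ref{lem:one}. If it keeps the batch through a ticket, then
$E_i\ge y$, and Lemma~\ref{lem:look}(b) gives $E_t<y$ for all $t<i$. The remaining
claims follow from (D1) and (D2).

(b) Since $M+2\ge2$, batch 1 can only be kept through a ticket. The ticket first
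vacates a slot for every other process, so Lemma~\ref{lem:look}(b) applies.

(c) By (D1), all admitted visits to $c$ have returned, and by (D3) there is at
least one. The largest admitted process sees only $\bot$ on Line~\ref{ln:check}, so
it ends with $x=\ell$. It either wrote or read the mark $\ell$, and hence every
batch has an owner. Let $i$ own batch $y$. Its value $M$ is 0 or the mark of a
smaller process, so $M<y\le E_i=x$. Therefore $i$ either kept the batch on
Line~\ref{ln:sure} or created a ticket for it. By Lemma~\ref{lem:look}(b), such a
ticket is never marked lost. Finally, each process creates at most one ticket for
$c$.
\end{proof}

These lemmas concern only names and marks, which do not depend on the contents of
blocks. The pointers are now correct by induction on the execution. A directory is
filled before its crate is published, and the crate is visited only afterwards. By
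Lemma~\ref{lem:divide}(b), the directory stays in the pool, unchanged, until every
admitted visitor has copied it. So Line~\ref{ln:copy} reads only blocks in the pool
and obtains the right pointers, including the one written on Line~\ref{ln:close}. A
visitor that is not admitted never dereferences $d$. With
Lemma~\ref{lem:divide}(a), this proves Property~\ref{p:safe} of
Result~\ref{res:pool} for batches in crates.

\subsection{Helping}\label{sec:help}

The mailbox from $t$ to $i$ is the circular array $\var{Box}[t][i]$. We count a
batch as being in it from the update of $\var{Sent}[t][i]$ that adds the batch
until the update of $\var{Taken}[i][t]$ that removes it. One fast process may have
to supply all $\ell$ batches that $i$ needs, but we cannot afford that many in each
of the $\Theta(p^2)$ mailboxes. This is why donors test the total.

\begin{lemma}\label{lem:mail}
\leavevmode
\begin{enumerate}
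\item[(a)] The mailboxes to $i$ never hold more than $\ell+p$ batches in total.
\item[(b)] Consider an interval in which $i$ is not executing \var{read\_mail}. If
it contains $\ell$ complete calls to \var{donate} by other processes, then at its
end the mailboxes to $i$ hold at least $\ell$ batches.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that the bound first fails at time $\tau$. Let $X$ be the $\ell$
earliest arrivals among the batches present at $\tau$, and let $\sigma$ be the time
the last of them arrived. Consider a sum for $i$ that a donor computes entirely
between $\sigma$ and $\tau$. View the counters as unreduced integers, and take a
mailbox with a member of $X$ at position $z$. Throughout the computation this
mailbox contains position $z$ and holds fewer than $2\ell$ batches. So the value
read from \var{Taken} lies in $(z-2\ell,z]$, and the value read from \var{Sent} lies
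in $(z,z+2\ell)$. Their difference is unchanged by reduction modulo $4\ell$, and it
counts every member of $X$ in this mailbox. All other terms are nonnegative, so the
sum is at least $\ell$ and no donation follows. Hence each other process donates to
$i$ at most once in $(\sigma,\tau]$. The total at $\tau$ is then at most
$\ell+p-1$, a contradiction.

(b) During the interval, $i$'s \var{Taken} counters are fixed and its mailboxes only
grow. Each sum is therefore at most the total at the end of the interval. Either
some sum is at least $\ell$, or each of the $\ell$ calls donates a batch to $i$.
\end{proof}

By part (a) no mailbox overflows, so each donated batch is kept at most once. This
completes Property~\ref{p:safe}.

We next check Properties~\ref{p:time} and~\ref{p:move}, which are clear for
\myput{}. A \get{} keeps fewer than $2\ell$ batches on Line~\ref{ln:sure}, since it
starts a visit only when $\var{sure}<\ell$. It keeps at most $p+4\ell$ batches
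through tickets. The batches kept by \var{read\_mail} are all in the mailboxes at
the end of Line~\ref{ln:sent}, so there are at most $\ell+p$ of them. The total is
at most $8\ell$. For the time bound, \var{donate} takes $O(p^2)$ steps and
\var{read\_mail} takes $O(p)$. The loop on Line~\ref{ln:loop} has at most $p+4\ell$
iterations. Each costs $O(p)$, plus $O(p)$ for each positive mark it writes. Every
positive mark of a visit other than its first increments \var{sure}, so there are
fewer than $6\ell$ such marks in all.

\begin{lemma}\label{lem:gain}
If at least $4\ell$ crates are open when a \get{} starts, then it keeps at least
$\ell$ batches by the time it returns.
\end{lemma}

\begin{proof}
Let $i$ be the caller, and let $I$ be the interval from the start of the \get{} to
the start of its \var{read\_mail}. We are done if the loop ends with
$\var{sure}\ge\ell$. Otherwise we claim that
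\begin{equation}\label{eq:closed}
\text{at least $4\ell$ crates become closed during $I$.}
\end{equation}
Suppose first that $i$ made $4\ell$ visits. By (D2), each visited crate was not
closed when its iteration began. It is closed when the visit returns, whether or not
the visit was admitted. So these crates are distinct and the claim holds. The other
possibility is that $i$ found $n\ge T$ in every queue. Then every crate that was
open at the start of $I$ is closed by its end, and the claim holds again.

At the end of $I$, at least $4\ell-p=15p$ of the crates in~\eqref{eq:closed} are
finished. By Lemma~\ref{lem:divide}, at least $\ell-p=3p$ batches of each were kept
on Line~\ref{ln:sure} during $I$. A single \get{} keeps fewer than $8p$ batches on
that line, so more than $45p^2/(8p)>5p$ different \get{} operations executed it
during $I$. At most $p$ of them, including $i$'s own, were in progress at the start
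of $I$. The rest, more than $4p=\ell$, were started by other processes during $I$,
and each completed \var{donate} before reaching Line~\ref{ln:sure}. By
Lemma~\ref{lem:mail}(b), $i$ finds at least $\ell$ batches in its mailboxes.
\end{proof}

For Property~\ref{p:gain}, we count the batches that are in the pool but not in an
open crate. At most $p\ell$ belong to \myput{} operations in progress, and at most
$p\ell$ to closed, unfinished crates. By Lemma~\ref{lem:divide}(c), those of
finished crates are held in tickets, of which there are at most $p^2$. At most
$p(\ell+p)$ are in mailboxes, and at most $2p$ are blank or being donated. The sum
is $14p^2+2p\le15p^2$. So a pool of $80p^2$ batches has more than $64p^2=4\ell^2$
batches in open crates, and Lemma~\ref{lem:gain} applies.

\subsection{Bounding the Indices}\label{sec:bounded}

The only unbounded values are the indices of crates. They cannot simply wrap
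around, because a sleeping process can hold an arbitrarily old one. We use the fact
that each queue has a single producer, who can recycle its indices.

Divide the indices of queue $a$ into \emph{eras} of $2m$ consecutive values. Process
$a$ gives each era a \emph{tag}, and an index is stored as a tag and an offset. The
register $\var{Tail}[a]$ also stores the tag of the preceding era, which is
initially a distinct dummy tag. We call these two eras, and their tags,
\emph{recent}. Each process gets one more register, $\var{Pin}[i]$. We make three
changes.

\begin{enumerate}
\item Before a \myput{} moves $\var{Tail}[a]$ into a new era, it reads all \var{Pin}
registers, and after that all \var{Head}, \var{Cur}, \var{Want} and \var{Final}
registers. It gives the new era a tag that it did not see and that is not recent. A
range of $O(p^2)$ tags suffices, and finding one takes $O(p^2)$ time and local
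space.

\item Each iteration of Line~\ref{ln:loop} begins by reading $\var{Tail}[a]$, writing
its two tags to $\var{Pin}[i]$, and reading $\var{Tail}[a]$ again to obtain $T$. If
the pair of tags has changed, the iteration is \emph{abandoned}. Otherwise the two
eras that are recent at the second read are \emph{pinned} until the iteration ends.

\item A call to $\var{head}(a)$ ignores entries that have neither pinned tag. It ends
by reading $\var{Tail}[a]$, and abandons the iteration if the pair of tags differs
from the pinned pair.
\end{enumerate}

An abandoned iteration sets $\var{Cur}[i]$ to idle and leaves \var{a} and
\var{visits} unchanged. After $p+1$ abandoned iterations, the \get{} exits its loop.

An iteration can only be abandoned before admission. If we allow this in the
unbounded algorithm, then (D1)--(D3) and Lemmas~\ref{lem:look}--\ref{lem:mail} hold
with the same proofs. We show, by induction on the execution, that the bounded
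algorithm behaves like this version. In particular, an iteration writes only the
indices $n$ and $n+1$, and both will lie in its pinned eras.

\begin{lemma}\label{lem:tags}
When $a$ gives tag $g$ to a new era, no earlier era of its queue with tag $g$ is
pinned or occurs in a \var{Head}, \var{Cur}, \var{Want} or \var{Final} register,
either then or later.
\end{lemma}

\begin{proof}
Such an era was no longer recent when $a$ began its scan, so it cannot become pinned
from then on. An iteration that pinned it earlier had already written $g$ to its
\var{Pin} register. Since $a$ did not see $g$ there, that iteration ended before $a$
read the register. Only such iterations write indices of this era, so none is written
after $a$ finishes reading the \var{Pin} registers. An occurrence that survived until
the tag was assigned would therefore have been seen in the second part of the scan.
\end{proof}

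Every equality test on names compares a name read from a register with a name that,
at the time of the read, is pinned or belongs to a ticket. The name of a ticket is
held in the \var{Want} registers of the slots it occupies. By Lemma~\ref{lem:tags},
two such names from the same queue have equal tags only if they are from the same
era. So all equality tests give the right answer.

Now consider a call to $\var{head}(a)$ that does not abandon its iteration. By
Lemma~\ref{lem:tags} pinned tags are not reassigned, so $\var{Tail}[a]$ has stayed in
the era of $T$. No \var{Head} index exceeds $\var{Tail}[a]$. Hence, again by the
lemma, the entries with pinned tags are exactly those from the pinned eras, and all
other entries are older. Open crates are disjoint, so at most $m$ were open when $T$
was read, and the largest entry is at least $T-m$. It thus lies in a pinned era, and
the call returns the same entry as in the unbounded algorithm. Indices in the two
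pinned eras can be compared in constant time. If $n<T$, then $n+1$ also lies in one
of them. This completes the induction.

It remains to prove~\eqref{eq:closed} for the new way of leaving the loop. During
each abandoned iteration, its queue enters a new era. After $p+1$ of them, some queue
has entered a new era twice during $I$, and $2m$ crates were published in between. At
most $m$ of these are still open, so at least $m\ge4\ell$ became closed during $I$.
Thus Lemma~\ref{lem:gain} still holds.

The changes add $O(p^2)$ time to each operation, and every register now takes $O(1)$
words. The \var{Box} arrays hold $O(p^3)$ single words. There are $O(p^2)$ other
registers, which we implement as in Section~\ref{sec:model}, and each process uses
$O(p^2)$ local words. This gives Property~\ref{p:space} and completes the proof of
Result~\ref{res:pool}.

\subsection{Private Pools}\label{sec:private}

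The private pool of a process consists of its stack \var{batches}, stored in a local
array, and a list \var{current} of between 0 and $\ell$ blocks. Following~\cite{bw},
a \get{} or \myput{} runs as a background \emph{task} that advances a little in each
\alloc{} or \myfree{} of its process. By Result~\ref{res:pool}, there is a constant
$\gamma$ such that every task takes at most $\gamma p\ell$ steps, where a push or pop
on \var{batches} is one indivisible step. Running $\gamma$ steps at a time completes
a task within $p\ell$ operations. The pseudocode is in Figure~\ref{fig:alloc}.

\begin{figure}[t]
\begin{lstlisting}[numbers=none]
block* allocate() {
  background();
  if (current.size == 0) current = batches.pop();
  return current.pop(); }

void free(block* b) {
  background();
  if (current.size == @$\ell$@) { batches.push(current); current = empty; }
  current.push(b); }

void background() {
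  if (no task is running) {
    if (batches.size < 2@$\ell$@) start task get();
    else if (batches.size >= 3@$\ell$@) start task put(); }
  run up to @$\gamma$@ steps of the task, if there is one; }
\end{lstlisting}
\caption{Allocate and free}\label{fig:alloc}
\end{figure}

We prove Result~\ref{res:alloc} for executions in which at most $m-525p^3$ blocks are
live at any time. In particular, $m\ge525p^3$. Initially each process has $2\ell$
batches in its stack and one blank. The remaining blocks are published as crates in
queue 1, apart from fewer than $\ell^2$ that are left unused.

\begin{lemma}\label{lem:private}
For each process, the size $h$ of \var{batches} always satisfies $1\le h\le12\ell$.
Between operations, if the process has no running task, then $\ell\le h\le11\ell$.
\end{lemma}

\begin{proof}
We use induction on the execution. As long as the bounds hold for all processes,
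Result~\ref{res:pool} applies, and the private pools contain at most
$p(12\ell+1)\ell\le196p^3$ blocks. At most $\ell^2+p\le9p^3$ blocks are unused or are
being passed to or from the user. The shared pool therefore holds at least $320p^3$
blocks, which is $80p^2$ batches. So every completed \get{} has kept at least $\ell$
batches.

Over any sequence of at most $p\ell$ operations, the net number of batches moved
between \var{current} and \var{batches} is at most $p+1$ in either direction. This is
because each operation adds or removes one block, and the size of \var{current} stays
between 0 and $\ell$. Now consider an operation that begins with no running task and
with $h=h_0\in[\ell,11\ell]$.

If $2\ell\le h_0<3\ell$, then no task starts and $h$ changes by at most one.

If $h_0<2\ell$, then a \get{} starts. Until the end of the operation in which it
completes,
\[
2p\;\le\;h_0-(p-1)-(p+1)\;\le\;h\;\le\;h_0+8\ell+(p+1)\;\le\;11\ell .
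\]
At the end of that operation, $h\ge h_0-2p+\ell\ge\ell$.

If $h_0\ge3\ell$, then a \myput{} starts. Until the end of the operation in which it
completes,
\[
\ell\;\le\;h_0-\ell-(p+1)\;\le\;h\;\le\;h_0+(p+1)\;\le\;12\ell .
\]
At the end of that operation, $h\le h_0-\ell+(p+1)\le11\ell$.
\end{proof}

By Lemma~\ref{lem:private}, no pop finds \var{batches} empty. So every \alloc{}
returns the address of a block, and both operations take $O(1)$ time. Linearize an
\alloc{} when it pops \var{current}, and a \myfree{} when it pushes on \var{current}.
By Property~\ref{p:safe} of Result~\ref{res:pool}, each block other than the unused
ones is at all times in exactly one private pool, in the shared pool, or with the
user. It passes to and from the user only at these points, so the allocator is
linearizable. It accesses a block only while the block is in a pool or is being passed
by a pending operation, and hence never while it is live. Each metadata word has one
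writer, and a block is written only by the process that is freeing it, holds it in its
private pool, or holds it as its blank. This gives Property~\ref{it:clean}. The
private pools add $O(p)$ words of metadata per process, which completes the proof of
Result~\ref{res:alloc}.

\section{Conclusion}\label{sec:conclusion}

Fixed-size blocks of at least two words can be allocated and freed in constant
worst-case time using only atomic reads and writes, at the price of $O(p^3)$ additive
overhead. We have not tried to optimize the constants, and on hardware with a weak
memory model the atomic registers would require fences. The main question left open is
whether reads and writes can also match the $O(p^2)$ overhead that Blelloch and Wei
obtain with CAS.

\end{document}
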